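# Demixing Sines and Spikes with Arbitrary Arrays: How Many Sources Survive $s$ Faulty Sensors?

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider line spectral estimation from $L$ noisy snapshots of $N$ sensors, $s$ of which return arbitrary outliers. The sensors may be placed anywhere in $\mathbb R^d$. Up to constants depending only on $d$, we determine the largest number of separated sources of comparable power that any array and any estimator can localize. Let $N$ be large, let $s$ be at most a small fixed fraction of $N$, and let the noise level be $\sigma\le1$. For independent sub-Gaussian sources the answer is $N^2\min\{1,(\log L)^d/s\}$, provided $L\ge N^5$ and $\sigma\ge1/L$. For arbitrarily correlated sources it is $N\min\{1,(\log(L/\sigma^2))^d/s\}$, provided $L/\sigma^2\ge N^3$. Explicit non-integer arrays and a polynomial-time decoder attain both orders. If the sensors instead fail independently at a small constant rate, the orders are $N^2$ and $N$. For linear arrays we also find the leading constant of the fault-tolerant virtual aperture when $\log N\ll\log L\ll s^{1/3}$ and $s\ll N$. This aperture exceeds the limit for half-wavelength grids by the factor $(\log L)/\pi$.

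## 1. Introduction

Line spectral estimation asks for the frequencies of a sum of sinusoids from finitely many samples. In array processing the frequencies are directions of arrival, the samples are sensor outputs, and each time instant supplies one measurement vector, or snapshot. A broken or jammed sensor adds a spike to every snapshot. Sensors are expensive and snapshots are cheap. A designer therefore wants to know how many sources $K$ can be localized with $N$ sensors, $s$ faults and $L$ snapshots, and where the sensors should be placed.

Three lines of work bear on this question. The first is convex demixing from uniform samples. Fernandez-Granda et al. [2] proved exact recovery for $K,s\lesssim N/\log^2N$; see [3] for a Hankel matrix approach. Maskan, Daei and Kahaei [1] treated Multiple Measurement Vectors (MMVs) with row-sparse outliers, and their bounds approach order $N/\log N$ as $L$ grows. The theorems of [1, 2] assume random outlier positions, random phases and no dense noise. For worst-case positions and amplitudes, the picket-fence signal forces $Ks\lesssim N$ [2, 4]. The paper [1] closes by asking what happens under non-integer sampling, and whether the cost of its semidefinite program can be reduced.

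The second line is sparse array design. Nested and coprime arrays localize order $N^2$ uncorrelated sources through their difference coarrays [5, 6]. Robust versions repeat every lag [7, 8, 9]. More than $s$ repetitions leave $O(N^2/s)$ lags, and Kravitz [10] found the asymptotics of this combinatorial problem. These results analyze one design rule and do not bound other geometries or estimators. Non-integer arrays have been studied for other purposes [11, 12].

The third line views oversampling as an error-correcting code [13]. The Berlekamp–Welch decoder [14] has numerical variants [15]. Bouland et al. [16] proved, without an efficient algorithm, that polynomial decoding with outliers amplifies noise at most exponentially in the degree.

In this work, the design question is answered up to constants, over all geometries and all estimators, when there are polynomially many snapshots. Repeating lags turns out to be suboptimal. The covariance is a bandlimited function of the lag, so on a fine non-integer grid nearby lags protect one another. With $L$ snapshots this protection reaches over a distance of order $\log L$. Our array samples each window of that size with disjoint sensor pairs, and each window is decoded separately. For the converse, we use a Dolph–Chebyshev pattern [17] to build two scenes that differ appreciably only on such windows. A random dilation, an idea borrowed from the proof of Nazarov's uncertainty principle [18], shows that no array can guard all of them.

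Section 2 gives the model and Section 3 the main theorems. Section 4 describes the arrays and the decoder, and Section 5 states the result on the virtual aperture. Section 6 proves the main theorems, Section 7 concludes, and Section 8 contains the remaining proofs.

**Notation.** Matrices are uppercase boldface, and $(\cdot)^H$ is the conjugate transpose. We write $\mathsf e(t)=\exp(2\pi\mathrm it)$. Logarithms are natural, and $T_m$ is the Chebyshev polynomial of degree $m$. Distances between frequencies are in the $\ell_\infty$ norm. The positive constants $c,C$ depend only on $d$ and may change from line to line. The class $\mathcal E(B)$ consists of the functions $\int\mathsf e(f\cdot t)\,d\mu(f)$, where $\mu$ is a complex measure on $[-\frac12,\frac12]^d$ of total variation at most $B$.

## 2. Problem Formulation

The sensors are at distinct points $x_1,\dots,x_N\in\mathbb R^d$, measured in half wavelengths. The array of [1] is $d=1$, $x_j=j-1$. The sources have frequencies $\mathbb T=\{f_k\}\subset[-\frac12,\frac12]^d$, and we observe the $N\times L$ matrix

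$$\mathbf Y=\mathbf S+\mathbf Z+\mathbf W,\qquad S_{jl}=\sum_k a_{kl}\,\mathsf e(f_k\cdot x_j).\tag{1}$$

The entries of $\mathbf W$ are i.i.d. $\mathcal{CN}(0,\sigma^2)$ and independent of $\mathbf S$, with $\sigma\in(0,1]$ known. The outlier matrix $\mathbf Z$ vanishes outside a set $\Omega$ of at most $s$ rows. Both $\Omega$ and $\mathbf Z$ may depend on $\mathbf S$, $\mathbf W$ and additional randomness.

We use two source models. Each has an exponent $p$ and an effective number of snapshots $\Theta$.

* **Model U (uncorrelated).** Here $a_{kl}=\sqrt{P_k}\,\xi_{kl}$. The $\xi_{kl}$ are independent, with mean zero, unit variance and $\mathbb E\exp(|\xi_{kl}|^2/2)\le2$. This includes Gaussian amplitudes and uniform phases. We assume $\sigma\ge1/L$ and set $p=2$, $\Theta=L$.
* **Model C (correlated).** The $a_{kl}$ are arbitrary deterministic numbers, so coherent sources are allowed. We set $P_k=L^{-1}\sum_l|a_{kl}|^2$, $p=1$ and $\Theta=L/\sigma^2$.

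The signal covariance between two points of space is

$$R(t,t')=\sum_{k,k'}\langle\alpha_k,\alpha_{k'}\rangle\,\mathsf e(f_k\cdot t-f_{k'}\cdot t'),\qquad\|\alpha_k\|_2^2=P_k.\tag{2}$$

In Model C, $\alpha_k=L^{-1/2}(a_{k1},\dots,a_{kL})$. In Model U the $\alpha_k$ are orthogonal, so that $R(t,t')=r(t-t')$ with $r(t)=\sum_kP_k\mathsf e(f_k\cdot t)$.

## 3. Fault-Tolerant Capacity

In noise, sources cannot be localized if they are arbitrarily weak or arbitrarily close. We therefore work with the following class.

**Definition 1** (Scenes). A *$K$-scene* has at most $K$ sources, with powers $P_k\in[1,9]$ and pairwise distances at least $\Delta=\frac12K^{-1/d}$. An estimator *succeeds* if its output can be matched one-to-one with $\mathbb T$, with every error at most $\Delta/4$.

**Definition 2** (Capacity). $K^*$ is the largest $K$ for which some array of $N$ sensors and some estimator succeed with probability at least $2/3$, for every $K$-scene and every rule for choosing the outliers.

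**Theorem 1.** *Fix $d\ge1$ and either model. Let $N\ge N_0(d)$, $\Theta\ge N^{2p+1}$ and $1\le s\le64^{-d}N/4$. Then*

$$c\,N^p\min\Big\{1,\frac{(\log\Theta)^d}{s}\Big\}\le K^*\le C\,N^p\min\Big\{1,\frac{(\log\Theta)^d}{s}\Big\}.\tag{3}$$

*The lower bound is attained, with probability at least $1-1/N$, by an explicit array and an estimator that uses $\mathrm{poly}(N,L)$ exact arithmetic operations and singular value decompositions. The upper bound holds even if the faulty sensors output zero and are known to the estimator.*

The next theorem treats the random fault positions of [1, 2].

**Theorem 2.** *Fix $d\ge1$ and either model, and let $N\ge N_0(d)$ and $\Theta\ge N^{2p+1}$. Suppose that each sensor belongs to $\Omega$ independently with probability at most $4^{-d-1}$, while the outlier values remain arbitrary. Then $cN^p\le K^*\le CN^p$. The lower bound is attained with the same success probability and complexity as in Theorem 1.*

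**Remark.** Consider uncorrelated sources and a linear array. For $s\ge\log L$, Theorem 1 improves the order $N^2/s$ of lag repetition by a factor $\log L$, and shows that no geometry does better. In particular, for large $N$ one can localize more sources than sensors despite a constant fraction of adversarial faults. Keeping the full order $N^2$, however, requires a number of snapshots exponential in $s$.

In Model C, Theorem 2 gives linearly many sines and spikes without random phases. This holds even for $L=1$ if $\sigma\le N^{-3/2}$. It does not contain the theorem of [1], which concerns exact recovery on the integer grid with unrestricted amplitude ratios.

## 4. Array Design and Local Decoding

Fix integers $M\ge1$ and $b\ge1$, and put $n=4b$. A *block* is a translate of $[0,n/M]^d$. A *reading* of a block is a translate of the grid $M^{-1}\{0,\dots,n-1\}^d$ contained in it. The points of a reading are called *nodes*.

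Our basic tool is a least-squares form of the Berlekamp–Welch key equation [14, 15].

**Lemma 1.** *Let $h\in\mathcal E(B)$. Suppose that we are given one number for each node of a reading, and that all but at most $b^d$ of them are within $\delta$ of the value of $h$. For any $t$ in the block, one can compute in $\mathrm{poly}(n^d)$ steps a number $\hat h(t)$ with*

$$|\hat h(t)-h(t)|\le e^{7dn}(\delta+dB\epsilon),\qquad\epsilon=(9/M)^{2b}.$$

*Proof.* First let $d=1$, with block $I$, nodes $t_i$ and data $y_i$.

Suppose that $k$ points of an interval have mutual distances at least $1/\lambda$ times its length. Lagrange's formula bounds a polynomial of degree less than $k$ on the interval by its largest modulus at these points, multiplied by

$$\sum_{i=1}^k\frac{\lambda^{k-1}}{(i-1)!\,(k-i)!}=\frac{(2\lambda)^{k-1}}{(k-1)!}.\tag{4}$$

For any subset of our nodes this factor is at most $\Lambda=e^{2n}$.

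Let $G$ be the Taylor polynomial of $h$ of degree $2b-1$ at the center of $I$. Since $|h^{(2b)}|\le B\pi^{2b}$, we have $|h-G|\le B(2\pi b/M)^{2b}/(2b)!\le B\epsilon$ on $I$. Thus $|y_i-G(t_i)|\le\delta':=\delta+B\epsilon$, except at $b$ or fewer nodes.

Among polynomials with $\deg E\le b$ and $\deg Q<3b$, solve

$$\min\sum_i|Q(t_i)-y_iE(t_i)|^2\quad\text{s.t.}\quad\sum_i|E(t_i)|^2=1.\tag{5}$$

After $Q$ is eliminated by least squares, this is a smallest singular vector problem. Let $\hat h$ be the polynomial of degree less than $2b$ that interpolates the data at the $2b$ nodes where $|E|$ is largest.

Take a normalized $E_0$ that vanishes at the exceptional nodes. The pair $(E_0,GE_0)$ shows that the minimum in (5) is at most $\delta'^2$. Hence $|Q(t_i)-y_iE(t_i)|\le\delta'$ for every $i$. Since $|E(t_i)|\le1$, we get $|Q-GE|\le2\delta'$ at $3b$ nodes, and so $|Q-GE|\le2\Lambda\delta'$ on $I$. It follows that

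$$|y_i-G(t_i)|\,|E(t_i)|\le3\Lambda\delta'\quad\text{for every }i.$$

Some node has $|E(t_i)|\ge n^{-1/2}$. By (4), at most $b$ nodes can then have $|E(t_i)|<1/(\Lambda\sqrt n)$. Each selected node therefore satisfies $|y_i-G(t_i)|\le3\sqrt n\Lambda^2\delta'$. A last use of (4) gives $|\hat h-h|\le(3\sqrt n\Lambda^3+1)\delta'\le e^{7n}\delta'$.

For $d>1$, write $t=(t',t_d)$ and cut the reading into $n$ slices according to the last coordinate. At most $b$ slices contain more than $b^{d-1}$ exceptional nodes. Decode each slice at $t'$ by induction. Then apply the one-dimensional case to $h(t',\cdot)\in\mathcal E(B)$. ∎

Next we build arrays in which one fault affects at most one node of each block. For Model U we use a scaled and extended coprime array [6].

**Lemma 2.** *Let $\nu=\lfloor(N/2)^{1/d}\rfloor$, let $g\ge1$ be an integer with $4gn\le\nu$, and put $D=\nu^p/(64gM)$. There are an explicit array of at most $N$ sensors and at most $N^2$ blocks, each with $g^d$ readings, with the following properties.*

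* *In Model C the blocks cover $[0,D]^d$, and each node is assigned a sensor located at it.*
* *In Model U the blocks cover $[-D,D]^d$, and each node $t$ of each reading is assigned a pair of sensors with $x_i-x_j=t$.*
* *In both models, no sensor is used twice within one block.*

*Proof.* In Model C put $J=\lfloor\nu/(gn)\rfloor$ and take the array $\{j/(gM):0\le j<gnJ\}^d$. In each coordinate, group the indices into runs of length $gn$, and split each run by the residue of $j$ modulo $g$. The resulting blocks cover a cube of side $nJ/M\ge D$.

In Model U put $u=n\lfloor\nu/(4gn)\rfloor$ and $J=\lfloor\nu/4\rfloor$, so that $\nu/8\le gu\le\nu/4$. Define

$$\mathcal A=\Big\{\frac{(u+1)j+1/2}{M}:0\le j<gu\Big\},\qquad\mathcal B=\Big\{\frac{ui}{M}:-J\le i<g(u+1)+J\Big\}.$$

These sets are disjoint and have at most $\nu$ points each. The array is $\mathcal A^d\cup\mathcal B^d$.

Write an integer $m\in[-uJ,uJ)$ as $um_1+m_0$ with $0\le m_0<u$. For $0\le v<g$ set

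$$j=m_0+vu,\qquad i=m_0+v(u+1)-m_1.$$

These indices are in range, and $(u+1)j-ui=m$. So they give a pair with lag $(m+\frac12)/M$.

Split the range of $m$ into consecutive runs of length $n$. Each run is a block, and each $v$ gives a reading. Since $n$ divides $u$, the quotient $m_1$ is constant on a run. Each of $i$ and $j$ then determines $(m_0,v)$, so no sensor is used twice. In dimension $d$ we make this assignment in every coordinate. Finally, $uJ/M\ge D$. ∎

Any remaining sensors are placed arbitrarily and ignored. To *decode at $t$*, choose a block containing $t$, apply Lemma 1 to each of its readings, and take the medians of the real and imaginary parts. The estimator has three steps.

1. Form $\widehat{\mathbf R}=L^{-1}\mathbf Y\mathbf Y^H-\sigma^2\mathbf I$.
2. Compute an estimate $\tilde R(t,t')$ at the required points $t,t'\in[0,D]^d$. In Model U, attach $\widehat R_{ij}$ to the node of the pair $(i,j)$ and decode at $t-t'$. In Model C, decode every column of $\widehat{\mathbf R}$ at $t$, which gives one number per sensor, and then decode these numbers at $t'$.
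3. Apply the thresholded beamformer of Section 8.2 to $\tilde R$.

No semidefinite program is solved.

## 5. Virtual Aperture of Linear Arrays

The constants in Theorem 1 are not optimized, and the lower one is very small. Sparse arrays are also commonly compared by the range of lags on which they deliver the covariance. For this quantity we can identify the leading constant.

Let $d=1$. Suppose that the columns of $\mathbf S+\mathbf W$ are i.i.d. circular Gaussian with covariance $[r(x_i-x_j)]+\mathbf I$, where $r(t)=\int\mathsf e(ft)\,d\mu(f)$. Here $\mu$ is any probability measure on $[-\frac12,\frac12]$, with no separation assumed.

Let $D^*$ be the supremum of all $D$ for which some array and estimator achieve $\sup_{|t|\le D}|\hat r(t)-r(t)|\le1/4$ with probability at least $2/3$, for every $\mu$ and every rule for corrupting $s$ rows. Define

$$\tau=\inf\Big\{\int F:\ F\ge0,\ \ (F\star F)(t):=\int F(x)F(x+t)\,dx\ge1\text{ for }0\le t\le1\Big\}.$$

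This is the autocorrelation constant of Barnard and Steinerberger [19]. It satisfies $1.56<\tau<1.65$; see [10].

**Theorem 3.** *Let $N\to\infty$ with $L\ge N$, $(\log L)^3=o(s)$ and $s=o(N)$. Then*

$$(1-o(1))\frac{N^2\log L}{2\pi\tau^2s}\le D^*\le(1+o(1))\frac{N^2\log(N^2L)}{2\pi\tau^2s}.$$

*If the sensors are restricted to integer positions, every achievable $D$ satisfies $\lfloor D\rfloor\le N^2/(2\tau^2s)$, whatever the value of $L$.*

**Remark.** The two bounds agree asymptotically when $\log N=o(\log L)$. The proof, in Section 8.3, uses a random array and an exhaustive search. We do not claim that this constant is attained in polynomial time.

## 6. Proof of Theorems 1 and 2

Call a reading *spoiled* if more than $b^d$ of its nodes involve a faulty sensor. Call $\Omega$ *admissible* if, in every block, fewer than half of the readings are spoiled. We need two lemmas, which are proved in Section 8.

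**Lemma 3.** *For any $K$-scene, with probability at least $1-N^{-2}$, the following holds for all choices of $\Omega$ and $\mathbf Z$:*

$$|\widehat R_{ij}-R(x_i,x_j)|\le\delta:=CK\Theta^{-1/2}\log N\qquad(i,j\notin\Omega).$$

**Lemma 4.** *If $K\le cD^d$ and $|\tilde R(t,t')-R(t,t')|\le1/8$ for all $t,t'\in[0,D]^d$, then Step 3 succeeds on every $K$-scene, using $\mathrm{poly}(K)$ values of $\tilde R$.*

**Proposition 1.** *Put $\beta=1/(1120d)$, and fix an integer $M$ with $81e^{56d}/M^2\le e^{-6/\beta}$. Suppose that $N\ge N_0(d)$ and*

$$\Theta\ge N^{2p+1},\qquad\tfrac\beta2\log N\le b\le\beta\log\Theta,\qquad4gn\le\nu,\qquad K\le cD^d.$$

*Then, with probability at least $1-N^{-2}$, for every admissible $\Omega$ and all outlier values, we have $|\tilde R-R|\le N^{-1/8}$ on $[0,D]^d\times[0,D]^d$ and the estimator succeeds.*

*Proof.* Work on the event of Lemma 3, and note that $K\le N^p$. In Model U we have $r\in\mathcal E(9K)$. In Model C, $R$ belongs to $\mathcal E(9K^2)$ in each variable. So we may take $B=9N^2$.

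A strict majority of the readings in each block are unspoiled. By Lemma 1, one decoding pass therefore turns accuracy $\delta$ into accuracy $2e^{7dn}(\delta+dB\epsilon)$. In Model C, the first pass has this accuracy for every column outside $\Omega$. The exceptional inputs of the second pass are thus again confined to $\Omega$. In both models,

$$|\tilde R-R|\le4e^{56db}(\delta+2dB\epsilon).$$

We have $e^{56db}\le\Theta^{1/20}$. Also $N^p\le\Theta^{2/5}$, which gives $\delta\le C\Theta^{-1/10}\log\Theta$. The choice of $M$ gives $e^{56db}\epsilon\le e^{-6b/\beta}\le N^{-3}$. Hence

$$|\tilde R-R|\le C\Theta^{-1/20}\log\Theta+C/N.$$

Since $\Theta\ge N^3$, this is at most $N^{-1/8}\le1/8$ for large $N$. Lemma 4 finishes the proof. ∎

**Lower bound in Theorem 1.** Take

$$b=\min\{\lfloor\beta\log\Theta\rfloor,\lfloor\nu/32\rfloor\},\qquad g=\lceil(2s)^{1/d}/b\rceil.$$

The assumption on $s$ gives $4gn\le16(2s)^{1/d}+16b\le\nu$. Each fault affects at most one node per block. So fewer than $s/b^d\le g^d/2$ readings of a block are spoiled, and every $\Omega$ with $|\Omega|\le s$ is admissible. Moreover,

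$$D^d\ge cN^p/g^d\ge cN^p\min\{1,b^d/s\}.$$

Either $b\ge c\log\Theta$ or $b^d\ge cN\ge cs$. In both cases Proposition 1 gives the lower bound in (3).

**Lower bound in Theorem 2.** Take $b=\lfloor\beta\log N\rfloor$. Within a block, the nodes are affected independently, each with probability at most $4^{-d}/2$. By Hoeffding's inequality, a reading is spoiled with probability at most $\exp(-16^{-d}n^d/2)\le N^{-c}$.

At least half of the readings of a block are therefore spoiled with probability at most $2^{g^d}N^{-cg^d/2}$. This is at most $N^{-4}$ for a suitable constant $g$ and large $N$. By a union bound, $\Omega$ is admissible with probability at least $1-N^{-2}$. Proposition 1 now applies with $D^d\ge cN^p$.

It remains to prove the upper bounds. We use the following standard estimate. Consider two centered circular Gaussian laws with covariances $\mathbf\Sigma_0,\mathbf\Sigma_1\succeq\sigma^2\mathbf I$, and put $\mathbf E=\mathbf\Sigma_1-\mathbf\Sigma_0$. The sum of their two Kullback–Leibler divergences is

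$$\operatorname{tr}(\mathbf\Sigma_0^{-1}\mathbf E\mathbf\Sigma_1^{-1}\mathbf E)\le\sigma^{-4}\|\mathbf E\|_F^2.\tag{6}$$

By Pinsker's inequality, a divergence of at most $1/5$ gives total variation distance less than $1/3$. Two disjoint events then cannot each have probability at least $2/3$ under the respective laws.

**Proposition 2.** *Let $N\ge N_0(d)$, $\Theta\ge N^{2p+1}$ and $1\le s\le N$. Fix any array, and suppose that*

$$K>2^{d+1}N^p\qquad\text{or}\qquad K\ge N^p(72\log\Theta)^d/s.$$

*Then there are a set $\Omega$ with $|\Omega|\le s$ and two $K$-scenes such that no estimator using the rows outside $\Omega$ succeeds on both with probability at least $2/3$. In the first case one can take $\Omega=\emptyset$.*

*Proof.* Put $\kappa=K^{1/d}$, which is at least $6$ for large $N$. Let $m$ be the largest odd integer with $m+1\le\kappa$, so that $m\ge\kappa/2$. For $q\in[\kappa,2\kappa]^d$ define

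$$\mathcal F_q=\Big\{\Big(\frac{k_1}{2q_1},\dots,\frac{k_d}{2q_d}\Big):k_\iota\text{ odd},\ |k_\iota|\le m\Big\}.$$

This is a $\Delta$-separated subset of $[-\frac12,\frac12]^d$ with $(m+1)^d\le K$ points.

By the *sample points* we mean the $N$ positions $x_j$ in Model C, and the $N^2$ differences $x_i-x_j$ in Model U. A sample point *survives* if it involves no sensor of $\Omega$.

*Step 1: reduction.* Suppose that $h(t)=\sum_{f\in\mathcal F_q}h_f\mathsf e(f\cdot t)$ has coefficients in $[-1,1]$, with $h_{f^+}=1$ and $h_{f^-}=-1$ for some $f^\pm$. Suppose also that

$$|h|\le\varepsilon:=1/(3N\Theta^3)\quad\text{at all surviving sample points.}\tag{7}$$

Let $c^0_f$ equal $0$ at $f^+$, $1$ at $f^-$, and $2$ elsewhere. Put $c^1_f=c^0_f+h_f$. All nonzero weights lie in $[1,3]$. In Model U, use them as the powers of Gaussian sources. In Model C, use them as amplitudes that are constant in $l$.

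The two scenes have the same frequencies, except that one source has moved from $f^-$ to $f^+$. Their success events are therefore disjoint. On the rows outside $\Omega$, the divergence is at most $NL\varepsilon^2/\sigma^2$ in Model C. By (6), it is at most $L\sigma^{-4}N^2\varepsilon^2$ in Model U. Both are at most $1/9$. So it suffices to construct $h$ and $\Omega$.

*Step 2: the case $K>2^{d+1}N^p$.* The real coefficient vectors with $h_{-f}=-h_f$ form a space of dimension $(m+1)^d/2>N^p$. For such vectors $h(t)$ is purely imaginary, so vanishing at all sample points imposes at most $N^p$ real linear conditions. Scale a nonzero solution so that $\max|h_f|=1$.

*Step 3: the other case.* We may assume $K\le2^{d+1}N^p$, so that $6KN\le\Theta$ for large $N$. Put $\theta=4\kappa^{-1}\log\Theta$. The hypothesis on $K$ gives $\theta\le1/18$. Define

$$H_\iota(t)=T_m\Big(\frac{\sin(\pi t/q_\iota)}{\cos\pi\theta}\Big),\qquad h(t)=\gamma\prod_{\iota=1}^d\mathrm iH_\iota(t_\iota).$$

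Since $T_m$ is odd, $H_\iota$ is a real combination of the functions $\sin(\pi kt/q_\iota)$ with odd $k\le m$. Hence $h$ has real coefficients on $\mathcal F_q$, and they change sign when the first coordinate is reflected. Choose $\gamma>0$ so that $\max|h_f|=1$. Then $f^\pm$ exist and $\sup|h|\le K$.

The maximum of $|H_\iota|$ is $\Gamma=T_m(\sec\pi\theta)$. Since $\operatorname{arccosh}(\sec x)\ge x$, we have $\Gamma\ge\frac12e^{\pi m\theta}\ge\frac12\Theta^4$. On the other hand, $|H_\iota(t)|\le1$ unless $t/q_\iota$ is within $\theta$ of $\frac12+\mathbb Z$.

Call $t\in\mathbb R^d$ *exposed* if $t_\iota/q_\iota$ is within $\theta$ of $\frac12+\mathbb Z$ for every $\iota$. At all other points,

$$|h(t)|\le\gamma\Gamma^{d-1}\le K/\Gamma\le2K\Theta^{-4}\le\varepsilon.$$

Now draw the numbers $1/q_\iota$ independently and uniformly from $[1/(2\kappa),1/\kappa]$. If some $|t_\iota|<\kappa/4$, then $t$ is never exposed. Otherwise each $t_\iota/q_\iota$ is uniform on an interval of some length $\ell\ge1/8$. It lies within $\theta$ of $\frac12+\mathbb Z$ with probability at most $2\theta(\ell+1)/\ell\le18\theta$.

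The expected number of exposed sample points is thus at most

$$N^p(18\theta)^d=N^p(72\log\Theta)^d/K\le s.$$

Fix $q$ with at most $s$ exposed sample points, and put one sensor from each of them into $\Omega$. Then (7) holds. ∎

Letting the sensors of $\Omega$ output zero gives the upper bound in Theorem 1. The case $\Omega=\emptyset$ gives the upper bound in Theorem 2. ∎

## 7. Conclusion and Future Work

For separated sources of comparable power and $\Theta\ge N^{2p+1}$, the number of sources that survive a small fraction of sensor faults was determined up to constants, over all array geometries. Non-integer sampling converts snapshots into fault tolerance at the rate $(\log\Theta)^d$, and no faster rate is possible.

Several questions remain. The condition $\Theta\ge N^{2p+1}$ is not optimized, and smaller values are not covered by Theorems 1 and 2. Our estimator recovers the frequencies and the signal covariance, and does not output $\mathbf Z$. The converse in Model U uses Gaussian sources, so sources known to be non-Gaussian may allow more. Finally, the results are asymptotic and no simulations are reported. An efficient decoder attaining the constant of Theorem 3 would be the next step toward practice.

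## 8. Proofs

### 8.1. Proof of Lemma 3

For $i,j\notin\Omega$, the entry $\widehat R_{ij}$ is the same as for the uncorrupted matrix $\mathbf S+\mathbf W$. It suffices to bound all $N^2$ entries for that matrix.

In Model U, each entry of $\mathbf S+\mathbf W$ has sub-Gaussian norm at most $C\sqrt K$. The error is thus an average of $L$ independent centered variables with sub-exponential norm at most $CK$. By Bernstein's inequality [22, Section 2.8], it is at most $CKL^{-1/2}\log N$ with probability at least $1-N^{-4}$.

In Model C the error is

$$\frac1L\sum_l\big(S_{il}\overline{W_{jl}}+W_{il}\overline{S_{jl}}\big)+\frac1L\sum_l\big(W_{il}\overline{W_{jl}}-\sigma^2\mathbf 1_{i=j}\big).$$

Each row of $\mathbf S$ has norm at most $3K\sqrt L$. So the first part is a sum of two Gaussian variables, each of variance at most $9K^2\sigma^2/L$. By Bernstein's inequality the second part is at most $C\sigma^2L^{-1/2}\log N$ with probability at least $1-N^{-5}$. Since $\sigma\le1$, a union bound completes the proof. ∎

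### 8.2. Proof of Lemma 4

Let $V=\lceil C_1/\Delta\rceil$, where $C_1=C_1(d)$ is large. Let $\psi$ be the probability mass function of a sum of $d+1$ independent uniform points of $\{0,\frac12,\dots,\frac{V-1}2\}^d$. Its support lies in $[0,D]^d$ if $c$ is small.

Put $\Psi(f)=\sum_t\psi_t\mathsf e(f\cdot t)$. The formula for the Dirichlet kernel gives

$$|\Psi(f)|\le(V\|f\|_\infty)^{-d-1}\qquad\text{for }\|f\|_\infty\le1.$$

Also $|\Psi(f)|\ge7/8$ for $\|f\|_\infty\le c_1/V$, with $c_1=c_1(d)$ small. By (2), the beamformer output is

$$\Phi(f)=\sum_{t,t'}\psi_t\psi_{t'}R(t,t')\,\mathsf e(-f\cdot(t-t'))=\Big\|\sum_k\alpha_k\Psi(f_k-f)\Big\|_2^2.$$

Replacing $R$ by $\tilde R$ gives a function $\tilde\Phi$ with $|\tilde\Phi-\Phi|\le1/8$.

For $j\ge1$, at most $Cj^{d-1}$ sources have distance from $f$ in $[j\Delta/8,(j+1)\Delta/8)$. So the sources at distance at least $\Delta/8$ contribute at most $C(V\Delta)^{-d-1}\le1/8$ to the norm above. Consequently:

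* $\Phi(f)\le1/64$ if all sources are at distance at least $\Delta/8$ from $f$;
* $\Phi(f)\ge9/16$ if some source is within $c_1/V$ of $f$.

Step 3 evaluates $\tilde\Phi$ on a grid of mesh $c_1/V$ in $[-\frac12,\frac12]^d$. It keeps the points with $\operatorname{Re}\tilde\Phi>1/4$ and outputs a maximal $\Delta/2$-separated subset of them. Every kept point is within $\Delta/8$ of a source, and every source has a kept point that close. The output thus contains exactly one point per source. ∎

### 8.3. Proof of Theorem 3

#### 8.3.1. Upper bounds

Put $w=\pi^{-1}\log(80N^2L)$ and consider the van der Maas pattern [20]

$$\phi(t)=\frac{\cosh\big(\pi\sqrt{w^2/4-t^2}\big)}{\cosh(\pi w/2)}.$$

It satisfies $\phi(0)=1$, and $|\phi(t)|\le2e^{-\pi w/2}$ for $|t|\ge w/2$.

It is the Fourier transform of a symmetric probability measure $\mu_0$ on $[-\frac12,\frac12]$. Indeed, its numerator is half the trace of the exponential of $\begin{pmatrix}\mathrm i\pi t&\pi w/2\\ \pi w/2&-\mathrm i\pi t\end{pmatrix}$. The Lie product formula writes this trace as a limit of exponential sums with nonnegative coefficients and frequencies in $[-\frac12,\frac12]$.

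Suppose that an array achieves $D$, and let $t_0\in[w,D]$. The probability measures $(1\pm\sin2\pi t_0f)\,d\mu_0(f)$ have covariances $r_\pm$ with

$$|r_+(t)-r_-(t)|=|\phi(t-t_0)-\phi(t+t_0)|.$$

This exceeds $1/2$ at $t=t_0$. It is at most $4e^{-\pi w/2}$ whenever $\big||t|-t_0\big|\ge w/2$.

We claim that more than $2s$ pairs satisfy $|x_i-x_j-t_0|<w/2$. Otherwise there are disjoint sets $\Omega_+,\Omega_-$, each of size at most $s$, whose union meets all such pairs. By (6), the two laws of the remaining rows have divergence at most $16N^2Le^{-\pi w}=1/5$. We can then couple the uncorrupted matrices $\mathbf Y_\pm$ so that they agree on these rows with probability greater than $2/3$.

Under the first hypothesis, the adversary draws $\mathbf Y_-$ from the coupling and copies its rows $\Omega_+$. Under the second, it draws $\mathbf Y_+$ and copies its rows $\Omega_-$. The two observations coincide with probability greater than $2/3$. This is impossible, because the two success events are disjoint. The claim follows.

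Put $\ell=w\sqrt N$ and $F=\ell^{-1}\sum_j\mathbf 1_{[x_j,x_j+\ell]}$. Then $\int F=N$ and

$$(F\star F)(t)=\sum_{i,j}U(t-x_i+x_j),\qquad U(t)=\ell^{-1}(1-|t|/\ell)_+.$$

The function $U^-=(U-w/\ell^2)_+$ satisfies $U^-(t+y)\le U(t)$ for $|y|\le w$, and $\int U^-\ge1-2w/\ell$. Average over $|y|<w/2$ and use the claim. For $|t|\le D-\ell$ this gives

$$(F\star F)(t)\ge\frac{2s}w\int_{w\le|t_0|\le D}U^-(t-t_0)\,dt_0\ge\frac{2s}w\Big(1-\frac{4w}\ell\Big).$$

Rescaling the definition of $\tau$ yields $N^2\ge\tau^2(2s/w)(1-4N^{-1/2})(D-\ell)$. Since $\ell=o(N^2w/s)$, the upper bound on $D^*$ follows.

For an integer array, take $\mu_0$ uniform and let $t_0\in[1,D]$ be an integer. Then $r_+-r_-$ has modulus one at $\pm t_0$ and vanishes at all other integers. The same coupling shows that $t_0$ has more than $2s$ representations as a difference. By [10, Theorem 3.1], a set of integers that represents each of $1,\dots,\lfloor D\rfloor$ at least $g$ times has at least $\tau\sqrt{g\lfloor D\rfloor}$ elements. This proves the last assertion of the theorem.

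#### 8.3.2. A discrete Remez inequality

We use the sharp Remez inequality of Tikhonov and Yuditskii [21]. It states that if a polynomial of degree $k$ has modulus at most one on the unit circle outside a set of arc length $\ell<2\pi$, then its modulus on the whole circle is at most $T_k(\sec(\ell/4))$. Note that $T_k(\sec x)\le\exp(k\tan x)$.

**Lemma 5.** *For every $\eta\in(0,1)$ there are $A$, $w_0$ and an integer $M$ with the following property. Let $w\ge w_0$, $t_0\in\mathbb R$ and $h\in\mathcal E(2)$. Suppose that $|h|\le\delta_0:=e^{-(1+\eta)\pi w/2}$ at all but at most $Mw$ points of $M^{-1}\mathbb Z\cap[t_0-Aw,t_0+Aw]$. Then $|h(t_0)|\le1/4$.*

*Proof.* Translate the function and the lattice so that $t_0=0$. Let $\zeta$ be a small absolute multiple of $\eta$, and put $A=5/\zeta$. Choose, in this order:

* $\alpha>0$ with $(4e/\zeta)^{2\alpha}\le e^\zeta$;
* $\theta>0$ with $(e\pi\theta/\alpha)^\alpha\le e^{-\pi}$ and $2A/\theta\in\mathbb N$;
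* an integer $M\ge2\alpha/(\zeta\theta)$.

Call a lattice point *good* if $|h|\le\delta_0$ there. Split $[-Aw,Aw)$ into cells of length $\theta w$, and call a cell *poor* if it has fewer than $\zeta M\theta w$ good points. For large $w$, a poor cell has at least $(1-2\zeta)M\theta w$ other lattice points. So the poor cells have total length at most $w/(1-2\zeta)$.

Any other cell contains $k=\lceil\alpha w\rceil$ good points with mutual distances at least $\zeta\theta w/(2k)$. Interpolate $h$ at these points. By (4) and the interpolation remainder bound, on this cell

$$|h|\le(4e/\zeta)^k\delta_0+2(\pi\theta w)^k/k!\le e^{\zeta w}\delta_0+2e^{-\pi w}.\tag{8}$$

Let $m=\lceil4w\rceil$ and

$$\chi(t)=\Big(\frac{\sin(\pi\zeta t/m)}{\pi\zeta t/m}\Big)^m,\qquad G(t)=\sum_{j\in\mathbb Z}(h\chi)(t+2Awj).$$

We have $|\chi|\le1$ and $|\chi(t)|\le(Aw/(\pi|t|))^m$. Hence $|G-h\chi|\le5e^{-\pi w}$ on $[-Aw,Aw]$. With (8), this gives $|G|\le8e^{\zeta w}\delta_0$ outside the poor cells.

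The spectrum of $h\chi$ lies in $[-\frac{1+\zeta}2,\frac{1+\zeta}2]$. So, up to a unimodular factor, $G$ is a polynomial in $\mathsf e(t/(2Aw))$ of degree at most $2Aw(1+\zeta)$. The poor cells correspond to arc length at most $\pi/(A(1-2\zeta))$. The Remez inequality gives

$$|h(0)|\le5e^{-\pi w}+8e^{\zeta w}\delta_0\exp\big((1+O(\zeta))\pi w/2\big),$$

with an absolute implied constant. If $\zeta/\eta$ is small enough, the right side tends to zero as $w\to\infty$. ∎

#### 8.3.3. Lower bound

Fix a small $\eta>0$, take $A$ and $M$ from Lemma 5, and set

$$w=\frac{\log L}{\pi(1+2\eta)},\qquad D=(1-\eta)^6\frac{N^2w}{2\tau^2s},\qquad D'=\lceil M(D+Aw)\rceil.$$

Implied constants below may depend on $\eta$. Note that $D'=(1+o(1))MD\le N^2$.

*The array.* There is a continuous, compactly supported $F\ge0$ with $F\star F\ge1$ on $[-1,1]$ and $\int F\le\tau/(1-\eta)$. To obtain it, mollify a near-minimizer, truncate it with a continuous cutoff, and rescale. The truncations converge in $L^2$, so their autocorrelations converge uniformly.

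Following the random selection method of [10], put a sensor at $x/M$, independently for each $x\in\mathbb Z$, with probability

$$q_x=\frac{(1-\eta)N\,F(x/D')}{D'\int F}=O\Big(\frac s{Nw}\Big).$$

Let $I_x$ indicate this event. With probability tending to one, the following three properties hold.

1. There are at most $(1-\eta/2)N$ sensors.
2. For $1\le m\le D'$, we have $\sum_xI_xI_{x+m}\ge(1+\eta)\,2s/(Mw)$.
3. For distinct nonzero $m,m'\in[-D',D']$, we have $\sum_xI_xI_{x+m}I_{x+m'}=O(s^2/(Nw^2)+\log N)$.

Indeed, by Riemann sums the mean in (1) is $(1-\eta+o(1))N$. The means in (2) are uniformly at least $(1-o(1))(1-\eta)^{-2}\,2s/(Mw)$, which is much larger than $\log N$. The means in (3) are $O(s^2/(Nw^2))$. In each sum, a term shares variables with at most six others, so the sum splits into at most seven sums of independent indicators. Chernoff's inequality and a union bound over $O(N^4)$ sums give the claim.

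Fix such an outcome. Add, away from these sensors, $4s+1+\lceil2AMw\rceil=o(N)$ consecutive points of $M^{-1}\mathbb Z$.

*Deleting $2s$ sensors.* Among the added points, each nonzero lattice lag of modulus at most $2Aw$ has at least $4s+1$ pairs. Each sensor lies in at most two of them, so all these lags survive.

Now let $t_0\in(Aw,D]$. Form the graph on the random sensors whose edges are the pairs with lag in $[t_0-Aw,t_0+Aw]$. This window contains $O(w)$ lattice lags. Property (3) gives

$$\sum_x\binom{\deg x}2=O(s^2/N+w^2\log N)=o(s).$$

Since $\deg x\le1+\binom{\deg x}2$, any $2s$ sensors meet at most $(2+o(1))s$ edges. By property (2), deleting them destroys at most $Mw$ lags of the window. Together with the previous paragraph, this bound holds for every $t_0\in[0,D]$.

*The estimator.* Put $\delta=CL^{-1/2}\log N$. Search for a probability measure, with covariance $\hat r$, and a set $\Omega'$ with $|\Omega'|\le s$, such that

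$$|\widehat R_{ij}-\hat r(x_i-x_j)|\le\delta\qquad(i,j\notin\Omega').$$

As in Lemma 3, the true pair $(r,\Omega)$ is feasible with probability at least $1-N^{-2}$. On this event, $h=r-\hat r\in\mathcal E(2)$ has modulus at most $2\delta$ at every lag that survives the deletion of $\Omega\cup\Omega'$. Also $h(0)=0$.

Since $L\ge N$, we have $2\delta\le e^{-(1+\eta)\pi w/2}$ for large $N$. Lemma 5 gives $|h|\le1/4$ on $[0,D]$, and conjugate symmetry extends this to $[-D,D]$. Letting $\eta\to0$ completes the proof. ∎
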